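\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{remark}
\newtheorem{example}{Example}
\newcommand{\F}{\mathcal{F}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\C}{\mathcal{C}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\conv}{conv}

\title{Submodularity and exact relaxations of 0--1 ratios}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
A ratio of linear functions of binary variables has a standard hierarchy of linear relaxations. For every ratio with a nonnegative linear numerator and a positive-coefficient denominator, we determine the first level of this hierarchy that describes the convex hull of the epigraph. It is the size of the largest set of items on which the submodularity condition of Han, G\'omez and Prokopyev fails for all pairs at once, and it can be computed by sorting. In particular, level one, which has quadratic size, is exact if and only if the ratio is submodular. For maximizing a sum of monotone ratios over a matroid, we show that every fixed level has worst-case integrality gap exactly $2$.
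\end{abstract}

\maketitle

\section{Introduction}\label{sec:intro}

This note concerns fractional 0--1 programs of the form
\begin{equation}\label{eq:intro}
\min_{x\in\{0,1\}^n}\ \sum_{k\in M}h_k(x)+c^\top x,
\qquad
h_k(x)=\frac{\sum_{i\in N}a_{ki}x_i}{b_{k0}+\sum_{i\in N}b_{ki}x_i},
\end{equation}
with $N=\{1,\dots,n\}$, $M=\{1,\dots,m\}$ and $c\in\mathbb{R}^n$, together with their maximization counterparts. Our sign conventions are those of Han, G\'omez and Prokopyev \cite{HGP} for non-homogeneous ratios:

\vspace{1mm}
\textbf{A1:} $b_{k0}>0$ and $b_{ki}>0$ whenever $k\in M$ and $i\in N$.

\textbf{A2:} All numerator coefficients $a_{ki}$ are nonnegative.
\vspace{1mm}

Such ratios model expected revenues, market shares and average costs; see the survey \cite{BGP}. Exact methods rest on convex relaxations of the individual ratios, and two lines of work supply them.

The first line linearizes the ratio after the change of variables of Charnes and Cooper \cite{CC}; see \cite{MGP,SAK,TAS}. He, Liu and Tawarmalani \cite{HLT} combine this change of variables with the reformulation-linearization technique (RLT) of Sherali and Adams \cite{SA}. They obtain a hierarchy whose level $\ell$ has $O(n^{\ell+1})$ variables, and they report large computational gains from their relaxations. To our knowledge, the only exactness guarantee for this hierarchy is the generic one, at level $n-1$. No small level can be expected to work for all ratios, since minimizing one ratio plus a linear function is $\mathcal{NP}$-hard in general \cite{HLT}.

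The second line uses submodularity. By \cite[Theorem~1]{HGP}, a ratio $h$, viewed as a set function, is submodular exactly when
\begin{equation}\label{eq:HGP}
h(S\cup\{i\})+h(S\cup\{j\})\le \frac{a_i}{b_i}+\frac{a_j}{b_j}
\end{equation}
for all $S$ and all distinct $i,j\notin S$. The convex hull of its epigraph is then given by $n!$ polymatroid inequalities. These serve as cutting planes, also for the submodular part of a general ratio; see Atamt\"urk and Narayanan \cite{AN}, \cite[Section~4.3]{HGP} and, for related conic sets, \cite{KKLS}.

It is natural to ask how the two lines are related: \emph{what does condition \eqref{eq:HGP} say about the strength of the hierarchy?} We show that it determines the first exact level for every ratio.

The closest precedent we know comes from queueing theory. If $h$ is nondecreasing, then $U\mapsto h(N)-h(N\setminus U)$ has the form of the conservation law of a multiclass M/M/1 queue. Bertsimas, Paschalidis and Tsitsiklis \cite{BPT} show that the associated base polytope has an extended formulation of size $O(n^2)$. Thus, for nondecreasing ratios, the existence of some compact description of the convex hull can be deduced from their work by duality. That argument does not cover non-monotone ratios and gives no converse.

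\textbf{Contributions and outline.} Section~\ref{sec:prelim} defines the hierarchy and records a few identities.

Section~\ref{sec:single} contains our main result, Theorem~\ref{thm:main}. Level $\ell$ describes the convex hull of the epigraph if and only if there are no $\ell+1$ items all of whose pairs violate \eqref{eq:HGP} at a common set $S$. The first exact level equals $d$ or $d+1$, where $d$ is the number of items whose addition can lower the ratio, and one comparison decides between the two values. In particular, submodularity is equivalent to exactness of level one.

Section~\ref{sec:apps} treats several ratios. A linear program of size $O(mn^2)$ gives the optimal value of \eqref{eq:intro} for every $c$ if and only if each ratio is submodular. For maximization under the monotonicity condition of \cite{HGP}, level one is within a factor $2$ of the optimum, and no fixed level improves this factor. Section~\ref{sec:concl} concludes.

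\section{Preliminaries}\label{sec:prelim}

\textbf{Notation.} We identify subsets of $N$ with their indicator vectors. We write $\bar x_i=1-x_i$, and we write $S+i$, $S-i$ and $S\triangle i$ for adding, removing and flipping an item. A single ratio is denoted by $h=A/B$, where
\[
A(x)=a_0+\sum_{i\in N}a_ix_i,\qquad B(x)=b_0+\sum_{i\in N}b_ix_i,
\]
and we set $r_i=a_i/b_i$. The ratios in \eqref{eq:intro} have $a_0=0$, but fixing variables creates a constant term. We therefore allow $a_0\ge0$ in this section and in Propositions~\ref{prop:sub} and~\ref{prop:faces}. Everywhere else $a_0=0$. Submodularity always refers to all of $2^N$. The set to be described is
\[
\E(h)=\conv\{(x,t):\ x\in\{0,1\}^n,\ t\ge h(x)\}.
\]

\textbf{Slopes and submodularity.} The \emph{slope} of item $i$ at $S$ is
\begin{equation}\label{eq:slope}
\gamma_i(S):=\frac{h(S+i)-h(S-i)}{b_i}=\frac{r_i-h(S)}{B(S\triangle i)}.
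\end{equation}
For $i\ne j$, let
\[
\Delta_{ij}(S)=h(S+i+j)-h(S+i-j)-h(S-i+j)+h(S-i-j).
\]
This number does not depend on whether $i$ or $j$ belongs to $S$. We say that $\{i,j\}$ is \emph{violated at $S$} if $\Delta_{ij}(S)>0$. Thus $h$ is submodular if and only if no pair is ever violated.

Polynomials are regarded as functions on $\{0,1\}^n$, so $x_i^2=x_i$. If $g$ is affine with coefficients $b_i\theta_i$, then the coefficient of $x_ix_j$ in $A-gB$ is $-b_ib_j(\theta_i+\theta_j)$. Apply this to the function $g$ that agrees with $h$ at $S$ and at every $S\triangle i$, for which $\theta_i=\gamma_i(S)$. At $S\triangle\{i,j\}$, the quadratic $A-gB$ equals plus or minus its $x_ix_j$ coefficient, and $h-g$ equals $\pm\Delta_{ij}(S)$. The sign is the same in both, namely plus when $i$ and $j$ are both inside or both outside $S$. Hence
\begin{equation}\label{eq:second}
\Delta_{ij}(S)=-\frac{b_ib_j\,\bigl(\gamma_i(S)+\gamma_j(S)\bigr)}{B(S\triangle\{i,j\})}.
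\end{equation}
So $\{i,j\}$ is violated at $S$ if and only if $\gamma_i(S)+\gamma_j(S)<0$. For $i,j\notin S$ this is the failure of \eqref{eq:HGP}, because $\gamma_i(S)=\gamma_i(S+i)=(r_i-h(S+i))/B(S)$.

If $l\notin S$ and $i\ne l$, then $\gamma_i(S+l)=\gamma_i(S)+\Delta_{il}(S)/b_i$. Therefore \eqref{eq:second} also gives
\begin{equation}\label{eq:update}
\gamma_i(S+l)=(1-\alpha)\,\gamma_i(S)+\alpha\,\bigl(-\gamma_l(S)\bigr),
\qquad \alpha=\frac{b_l}{B(S\triangle\{i,l\})}\in(0,1).
\end{equation}

We use the following theorem of Edmonds \cite{Edm} and Lov\'asz \cite{Lov}. For an ordering $\pi$ of $N$, let $g_\pi$ be the affine function that agrees with a set function $f$ on the $n+1$ initial segments of $\pi$. If $f$ is submodular, then $\E(f)$ is described by $0\le x\le1$ and the \emph{polymatroid inequalities} $t\ge g_\pi(x)$. Moreover, $\max_\pi g_\pi(x)$ is attained by sorting the coordinates of $x$ in nonincreasing order. Consequently, the convex envelope of a sum of submodular functions is the sum of their envelopes.

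\textbf{The hierarchy.} An \emph{atom} is a product $\prod_{i\in I}x_i\prod_{j\in J}\bar x_j$ with $I\cap J=\emptyset$, and its degree is $|I|+|J|$. Let $\C_s$ be the cone generated by the atoms of degree at most $s$. For $\ell\ge1$, the \emph{level-$\ell$ system} asks for a linear functional $L$ on the polynomials of degree at most $\ell+1$ such that
\begin{equation}\label{eq:system}
L\ge0\ \text{ on }\C_{\ell+1},\qquad L(B)=1,\qquad L(x_iB)=\hat x_i\quad(i\in N).
\end{equation}
Here $L(q)$ stands for $q(x)/B(x)$. Let $R_\ell(h)$ be the set of points $(\hat x,t)$ such that $t\ge L(A)$ for some solution $L$ of \eqref{eq:system}. Then $R_1(h)\supseteq R_2(h)\supseteq\dots\supseteq\E(h)$. We call level $\ell$ \emph{exact} if $R_\ell(h)=\E(h)$.

System \eqref{eq:system} is the homogenized form of the system $\mathrm{RLT}_\ell$ in \cite[Section~3]{HLT}. With $\rho=L(1)$, $y_i=L(x_i)$ and $w_{ij}=w_{ji}=L(x_ix_j)$, level one is their formulation (1-Term):
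\begin{gather*}
b_0\rho+\sum_i b_iy_i=1,\qquad \hat x_i=(b_0+b_i)y_i+\sum_{j\ne i}b_jw_{ij},\\
0\le y_i\le\rho,\qquad \max\{0,\,y_i+y_j-\rho\}\le w_{ij}\le\min\{y_i,y_j\}.
\end{gather*}

The next lemma is the usual duality between RLT bounds and nonnegative combinations of atoms (compare \cite{BCH,SA}), written for ratios.

\begin{lemma}\label{lem:dual}
Level $\ell$ is exact if and only if $A-gB\in\C_{\ell+1}$ for every affine $g$ with $g\le h$ on $\{0,1\}^n$.
\end{lemma}

\begin{proof}
Since $x_iB$ and $\bar x_iB$ lie in $\C_2$, every point of $R_\ell(h)$ satisfies $0\le\hat x\le1$. If $A-gB\in\C_{\ell+1}$, it also satisfies $t-g(\hat x)\ge L(A-gB)\ge0$. These inequalities describe $\E(h)$, which proves sufficiency.

Suppose that $g\le h$ and $A-gB\notin\C_{\ell+1}$. By Farkas' lemma, some $L$ is nonnegative on $\C_{\ell+1}$ and has $L(A-gB)<0$. For each monomial $q$ of degree at most $\ell+1$, both $q$ and $1-q$ lie in $\C_{\ell+1}$, so $0\le L(q)\le L(1)$. Since $L\neq0$, we get $L(B)\ge b_0L(1)>0$. Scaling $L$ so that $L(B)=1$ gives a point of $R_\ell(h)$ with $t<g(\hat x)$.
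\end{proof}

\section{Exactness for a single ratio}\label{sec:single}

\subsection{A necessary and sufficient condition}

Call $K\subseteq N$ a \emph{violating clique at $S$}, where $S\subseteq N\setminus K$, if \eqref{eq:HGP} fails at $S$ for every two distinct $i,j\in K$. Let $\kappa(h)$ be the largest size of a violating clique, over all $S$. Singletons qualify, so $\kappa(h)\ge1$, with equality exactly when $h$ is submodular.

To evaluate $\kappa(h)$, define
\[
h^*=\max_{S\subseteq N}h(S),\qquad S^*=\{i\in N:\ r_i\ge h^*\},\qquad D=N\setminus S^*,\qquad d=|D|.
\]
The affine function $A-h^*B$ has maximum $0$ and coefficients $b_i(r_i-h^*)$. Hence $h(S^*)=h^*$; this is the well-known optimality of revenue-ordered assortments \cite{TvR}. By \eqref{eq:slope},
\begin{equation}\label{eq:signs}
\gamma_i(S)\ge0\quad(i\in S^*,\ S\subseteq N),\qquad\qquad \gamma_j(S^*)<0\quad(j\in D).
\end{equation}
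Thus $D$ consists of the items whose addition lowers $h$ somewhere. Borrowing the language of \cite{HGP}, we call them \emph{cannibalizing}. Finally, let
\[
\lambda_i=|\gamma_i(S^*)|=\frac{h^*-h(S^*\triangle i)}{b_i}
\]
be the loss per unit weight from flipping item $i$ at the optimum, and set
\begin{equation}\label{eq:formula}
\ell^*(h)=\begin{cases} d&\text{if $\min_{i\in N}\lambda_i$ is attained by an item of $D$,}\\ d+1&\text{otherwise.}\end{cases}
\end{equation}
After sorting the $r_i$, this number is found with $O(n)$ arithmetic operations.

\begin{theorem}\label{thm:main}
Let $h$ be a ratio as in \eqref{eq:intro} and let $\ell\ge1$. Then $R_\ell(h)=\E(h)$ if and only if $\ell\ge\kappa(h)$. Moreover, $\kappa(h)=\ell^*(h)$.
\end{theorem}

\begin{corollary}\label{cor:one}
Level one is exact if and only if $h$ is submodular.
\end{corollary}

The proof occupies the next two subsections. Both cases of \eqref{eq:formula} occur.

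\begin{example}\label{ex:one}
Let $(b_0,b_1,b_2,b_3)=(2,1,1,1)$. The numerator $(a_1,a_2,a_3)=(3,2,1)$ gives the non-monotone submodular ratio of \cite[Example~1]{HGP}. Here $D=\{3\}$ and $\lambda=(7/12,\,1/4,\,1/20)$, so level one is exact. For $(a_1,a_2,a_3)=(2,1,0)$ we again have $D=\{3\}$. But now $\lambda=(5/12,\,1/12,\,3/20)$, so level two is required.\qed
\end{example}

\subsection{Submodularity implies exactness}

The slack in a polymatroid inequality, multiplied by the denominator, turns out to be a directed cut function.

\begin{proposition}\label{prop:sub}
Let $a_0\ge0$. If $h$ is submodular, then $R_1(h)=\E(h)$.
\end{proposition}

\begin{proof}
It suffices to derive each polymatroid inequality from the level-one system. Relabel the items so that $\pi=(1,\dots,n)$, and put $S_j=\{1,\dots,j\}$ and $S_0=\emptyset$. The coefficient of $x_j$ in $g_\pi$ is $b_j\gamma_j(S_{j-1})$. We claim that
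\begin{equation}\label{eq:cut}
A-g_\pi B=\sum_{i<j}b_ib_j\bigl(\gamma_i(S_{i-1})+\gamma_j(S_{j-1})\bigr)\,\bar x_ix_j .
\end{equation}
The two sides have the same quadratic coefficients, so their difference is affine. Both vanish at the affinely independent points $S_0,\dots,S_n$, so the difference is zero.

For $i<j$, diminishing returns and then \eqref{eq:second} give
\[
\gamma_i(S_{i-1})+\gamma_j(S_{j-1})\ \ge\ \gamma_i(S_{j-1})+\gamma_j(S_{j-1})\ \ge\ 0 .
\]
Hence $A-g_\pi B\in\C_2$, and $t\ge g_\pi(\hat x)$ holds on $R_1(h)$.
\end{proof}

\subsection{On ratios that are not submodular}

We first show that a few branchings restore submodularity. When $\ell^*(h)=d$, we choose the branching variables adaptively.

\begin{proposition}\label{prop:faces}
Let $a_0\ge0$. The cube $\{0,1\}^n$ can be partitioned into faces, each obtained by fixing at most $\ell^*(h)-1$ variables, on each of which $h$ is submodular.
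\end{proposition}

\begin{proof}
If all $d$ variables of $D$ are fixed, the remaining slopes are nonnegative by \eqref{eq:signs}, and no pair is violated. This settles the case $\ell^*(h)=d+1$.

We treat the case $\ell^*(h)=d$ by induction on $d\ge1$. Let $j\in D$ attain $\lambda:=\min_i\lambda_i$. Then
\begin{equation}\label{eq:margin}
\gamma_j(S^*)=-\lambda,\qquad \gamma_i(S^*)\ge\lambda\quad(i\in S^*),\qquad -\gamma_l(S^*)\ge\lambda\quad(l\in D).
\end{equation}

Let $d=1$. We must show that $h$ is submodular. Only pairs $\{i,j\}$ with $i\in S^*$ can be violated. Since $N=S^*+j$, it is enough to test such a pair at sets $S$ with $i\in S\subseteq S^*$. By \eqref{eq:slope}, the inequality $\gamma_i(S)+\gamma_j(S)\ge0$ reads
\begin{equation}\label{eq:base}
r_i-h(S)\ \ge\ \bigl(h(S)-r_j\bigr)\,\frac{B(S)-b_i}{B(S)+b_j}.
\end{equation}
It holds at $S^*$ by \eqref{eq:margin}, and it is trivial if $h(S)\le r_j$. In the remaining case, $r_j<h(S)\le h^*$ and $B(S)\le B(S^*)$. Passing from $S^*$ to $S$ then cannot decrease the left side, and cannot increase either positive factor on the right. So \eqref{eq:base} holds.

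Let $d\ge2$. Choose $l\in D-j$, and let $h'$ be either of the two ratios obtained by fixing $x_l$. We show that $h'$ needs at most $d-2$ further fixings. Since $\max h'\le h^*$, the cannibalizing items of $h'$ lie in $D-l$. If there are at most $d-2$ of them, we fix them all.

Otherwise the cannibalizing set of $h'$ is $D-l$, and its complement in $N-l$ is again $S^*$. The slopes $\gamma_i'$ of $h'$ at $S^*$ are $\gamma_i(S^*)$ if $x_l=0$, and $\gamma_i(S^*+l)$ if $x_l=1$. In both cases, by \eqref{eq:update}, $\gamma_i'$ is a convex combination of $\gamma_i(S^*)$ and $-\gamma_l(S^*)$. Then \eqref{eq:margin} gives $\gamma_i'\ge\lambda$ for $i\in S^*$, and $\gamma_j'\ge-\lambda$. Also $\gamma_j'<0$, because $j$ is cannibalizing for $h'$. So the smallest absolute slope is attained in $D-l$. Thus $\ell^*(h')=d-1$, and the induction hypothesis applies.
\end{proof}

Next we turn a violating clique into a valid inequality that low levels cannot derive.

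\begin{proposition}\label{prop:lower}
Let $a_0=0$, and let $K$ be a violating clique at some $S\subseteq S^*$. Then no level $\ell<|K|$ is exact.
\end{proposition}

\begin{proof}
We may assume $|K|\ge2$. Write $\beta=B(S)$ and $\gamma_i=\gamma_i(S)$. Some $i\in K$ has $\gamma_i<0$, so $h(S)>r_i\ge0$. In particular, $S\ne\emptyset$, and $r_u\ge h^*\ge h(S)>0$ for all $u\in S$.

Work first on the face on which all variables outside $S\cup K$ are zero. Put
\[
P=\sum_{u\in S}a_ux_u,\qquad V=\sum_{u\in S}b_u\bar x_u,\qquad U=\sum_{i\in K}b_ix_i,\qquad G=\sum_{i\in K}b_i\gamma_ix_i,
\]
and let $g=P/\beta+G$. We have $B=\beta-V+U$ and $P/\beta=h(S)-\sum_{u\in S}a_u\bar x_u/\beta$. Therefore
\[
A-gB=\frac{PV}{\beta}+\Bigl(\frac{U}{\beta}\sum_{u\in S}a_u\bar x_u+GV\Bigr)+\Bigl(\sum_{i\in K}a_ix_i-h(S)U-\beta G-GU\Bigr).
\]
By \eqref{eq:slope}, $a_i-h(S)b_i=b_i\gamma_i(\beta+b_i)$ for $i\in K$, so the linear terms in the last bracket cancel. This leaves
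\begin{equation}\label{eq:three}
A-gB=\sum_{\substack{u,v\in S\\ u\ne v}}\frac{a_ub_v}{\beta}\,x_u\bar x_v
+\sum_{u\in S,\ i\in K}b_ub_i\Bigl(\frac{r_u}{\beta}+\gamma_i\Bigr)\bar x_ux_i
+\sum_{\{i,j\}\subseteq K}b_ib_j(-\gamma_i-\gamma_j)\,x_ix_j .
\end{equation}
All coefficients in \eqref{eq:three} are strictly positive. In the first sum, $a_u>0$. In the second,
\[
\frac{r_u}{\beta}+\gamma_i\ \ge\ \frac{h(S)}{\beta}-\frac{h(S)}{\beta+b_i}\ >\ 0 .
\]
In the third, every pair is violated. Hence $g\le h$ on the face, with equality exactly at $\emptyset$, at $S$, and at the sets $S+i$ with $i\in K$.

Fix $u\in S$ and let
\[
\tilde g=g-\varepsilon\Bigl(x_u-\sum_{i\in K}x_i\Bigr)-\Omega\sum_{i\notin S\cup K}x_i .
\]
For small $\varepsilon>0$ and large $\Omega$, we have $\tilde g\le h$ on the whole cube. The function $Q=A-\tilde gB$ is positive at $S$, and it vanishes at $\emptyset$ and at every $S+i$ with $i\in K$.

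Suppose that $Q$ is a nonnegative combination of atoms. Then one of these atoms equals $1$ at $S$ and vanishes wherever $Q$ does. Since it vanishes at $S+i$, it contains the factor $\bar x_i$, for each $i\in K$. Since it vanishes at $\emptyset$, it also contains a factor $x_v$ with $v\in S$. Its degree is thus at least $|K|+1$. So $Q\notin\C_{|K|}$, and Lemma~\ref{lem:dual} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Write $\ell^*=\ell^*(h)$.

\emph{Level $\ell^*$ is exact.} Let $g\le h$ be affine. On each face from Proposition~\ref{prop:faces}, the restriction of $A-gB$ lies in $\C_2$, by Proposition~\ref{prop:sub} and Lemma~\ref{lem:dual}. The indicator of the face is an atom of degree at most $\ell^*-1$ in the fixed variables. Multiplying the two and summing over the faces gives $A-gB\in\C_{\ell^*+1}$. By Lemma~\ref{lem:dual}, level $\ell^*$ is exact, and so are all higher levels.

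\emph{There is a violating clique of size $\ell^*$ at a subset of $S^*$.} This is trivial if $d=0$. If $\ell^*=d$, then $D$ is a violating clique at $S^*$ by \eqref{eq:signs}. In the remaining case, some $i\in S^*$ has $\lambda_i<\lambda_j$ for all $j\in D$. Each pair $\{i,j\}$ with $j\in D$ is then violated at $S^*$, and hence also at $S=S^*-i$. It follows that $\gamma_j(S)<-\gamma_i(S)\le0$ for all $j\in D$. So the pairs within $D$ are violated at $S$ as well, and $D+i$ is a violating clique at $S$.

Thus $\kappa(h)\ge\ell^*$, and by Proposition~\ref{prop:lower} no level below $\ell^*$ is exact.

\emph{No violating clique is larger.} Let $K$ be a violating clique at $S$ with $|K|>\ell^*\ge d$. By \eqref{eq:signs}, $K$ contains at most one item of $S^*$. Hence $K\supseteq D$ and $S\subseteq S^*$. Proposition~\ref{prop:lower} then contradicts the exactness of level $\ell^*$.
\end{proof}

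\setcounter{example}{0}
\begin{example}[Continued]
For the numerator $(2,1,0)$, the pair $\{2,3\}$ is violated at $\{1\}$. The values
\[
\rho=2/7,\qquad y_1=y_2=y_3=w_{12}=w_{13}=1/7,\qquad w_{23}=0
\]
solve the level-one system, with $\hat x=(5/7,4/7,4/7)$ and $t=3/7$. This point violates the inequality $20t\ge13x_1+2x_2-3x_3$, which is valid for $\E(h)$.\qed
\end{example}

\subsection{On the size of formulations}

The partition in Proposition~\ref{prop:faces} has at most $2^{\kappa(h)-1}$ faces. Describe each by Proposition~\ref{prop:sub}, and take the convex hull of the union by the construction of Balas \cite{Bal}. This gives the following.

\begin{corollary}\label{cor:size}
$\E(h)$ has a linear extended formulation of size $O(2^{\kappa(h)}n^2)$.
\end{corollary}

The dependence on $\kappa(h)$ cannot be made polynomial, and the corollary does not extend to a cardinality constraint.

\begin{proposition}\label{prop:xc}
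For $n=s^2$ with $s\ge2$, there are ratios for which the following sets need linear extended formulations of size $2^{\Omega(\sqrt n)}$:\\
(i) $\E(h)$, where $h$ has $n+1$ items;\\
(ii) $\conv\{(S,t):\ |S|\le n,\ t\ge h(S)\}$, where $h$ has $2n$ items and is nondecreasing, hence submodular.
\end{proposition}

\begin{proof}
The correlation polytope on $s$ points has extension complexity $2^{\Omega(s)}$ \cite{FMPTW}. As in \cite{PV}, we encode it by one equation. For binary variables, $z_i+z_j+2u_{ij}+v_{ij}=3$ is solvable for every $z_i,z_j$ and forces $u_{ij}=1-z_iz_j$. Add these equations over all pairs $i<j$, with distinct powers of $6$ as multipliers. The result is an equivalent equation $\omega^\top x=W$ in $n$ binary variables, with $\omega>0$. The convex hull $Z$ of its solutions maps affinely onto the correlation polytope. It therefore suffices to find a face of each set that projects onto $Z$.

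For (i), take $h=x_0/(1+x_0+\omega^\top x)$ and the face $x_0=1$. For (ii), take
\[
h(x,x')=\frac{\sum_i(x_i+x_i')}{b_0+\sum_i(x_i+x_i')+\omega^\top x},\qquad b_0=2n\bigl(1+\max_i\omega_i\bigr),
\]
and the face on which the cardinality equals $n$. This ratio is nondecreasing because $h\le 2n/b_0\le\min_i r_i$. On either face, $h$ is a strictly convex function of $\omega^\top x$. Its tangent at $W$ defines a smaller face, which projects onto $Z$.
\end{proof}

\section{Applications}\label{sec:apps}

\subsection{Minimizing a sum of ratios}

Relaxing each ratio in \eqref{eq:intro} at level one gives the linear program
\begin{equation}\label{eq:LP}
\min\Bigl\{\sum_{k\in M}t_k+c^\top\hat x:\ (\hat x,t_k)\in R_1(h_k)\ \text{ for all }k\in M\Bigr\},
\end{equation}
which has $O(mn^2)$ variables and constraints.

\begin{corollary}\label{cor:multi}
Problems \eqref{eq:intro} and \eqref{eq:LP} have the same optimal value for every $c\in\mathbb{R}^n$ if and only if every $h_k$ is submodular.
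\end{corollary}

\begin{proof}
Let $\phi_k(\hat x)=\min\{t:(\hat x,t)\in R_1(h_k)\}$, and let $\operatorname{env}$ denote the convex envelope on $[0,1]^n$. Then
\[
\sum_k\phi_k\ \le\ \sum_k\operatorname{env}h_k\ \le\ \operatorname{env}\sum_kh_k .
\]
The two outer functions are convex and polyhedral, so the optimal values agree for all $c$ exactly when these functions coincide. If they coincide, then $\phi_k=\operatorname{env}h_k$ for each $k$, and $h_k$ is submodular by Corollary~\ref{cor:one}. Conversely, suppose that all $h_k$ are submodular. The first inequality is then tight by Corollary~\ref{cor:one}, and the second by the theorem of Edmonds and Lov\'asz.
\end{proof}

System \eqref{eq:system} does not involve the numerator. Hence, at level one, $L(\tilde A)$ satisfies the polymatroid inequalities of \emph{every} submodular ratio $\tilde A/B$ with nonnegative coefficients. In particular, consider the decomposition of a general ratio into a difference of two submodular ratios with the same denominator \cite{AN}. The polymatroid cuts for its submodular part are already implied by level one.

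For general ratios, let $D_k$ be the cannibalizing set of $h_k$. Fixing the variables in $\bigcup_kD_k$ makes all ratios submodular. As in Corollary~\ref{cor:size}, $\E(\sum_kh_k)$ therefore has a formulation of size $O(2^{|\bigcup_kD_k|}mn^2)$. In the mixed logit model of \cite[Section~4.1]{HGP}, all segments order the products by the same revenues. The sets $D_k$ are then nested, and the exponent is simply $\max_k|D_k|$.

\subsection{On maximization problems}

Submodularity does not make the hierarchy exact for maximization, but monotonicity bounds its error. Let $\F$ be the family of independent sets of a matroid on $N$, let $P=\conv\F$, and let
\[
\OPT=\max_{S\in\F}\sum_{k\in M}h_k(S).
\]
We assume that
\begin{equation}\label{eq:mono}
\min_{i\in N}\frac{a_{ki}}{b_{ki}}\ \ge\ \mu_k:=\max_{S\in\F}h_k(S)\qquad(k\in M).
\end{equation}
This condition holds for all nondecreasing ratios. It is also the condition verified in \cite[Section~4]{HGP} for the assortment and $p$-choice facility location problems.

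Write $h_k=A_k/B_k$. Let $U_\ell$ be the maximum of $\sum_kL_k(A_k)$, where each $L_k$ solves the level-$\ell$ system of $h_k$ for a common point $\hat x\in P$. We also impose the Charnes--Cooper constraints $(L_k(x_i))_{i\in N}\in L_k(1)\,P$. Clearly $U_\ell\ge\OPT$.

\begin{theorem}\label{thm:gap}
If \eqref{eq:mono} holds, then $U_\ell\le2\,\OPT$ for all $\ell\ge1$. For each fixed $\ell$, the constant $2$ is best possible, even for a cardinality constraint and nondecreasing ratios.
\end{theorem}

\begin{proof}
Consider one ratio and drop the index $k$. The affine function $A-\mu B$ is nonpositive on $P$, and $y\in\rho P$, so $L(A)\le\mu$. Moreover, $\hat x_i\ge(b_0+b_i)y_i$, so
\[
L(A)\le\sigma:=\sum_ih(\{i\})\hat x_i .
\]
Ratios with $\mu=0$ may be discarded, so assume $\mu>0$.

Let $f=\min\{h,\mu\}$, which agrees with $h$ on $\F$. We have $\mu-f=\max\{\mu B-A,0\}\cdot(1/B)$. By \eqref{eq:mono}, both factors are nonnegative, nonincreasing and supermodular, and hence so is their product. Thus $f$ is nondecreasing and submodular.

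Put $q(S)=1-f(S)/\mu$. We claim that
\begin{equation}\label{eq:marg}
f(S+i)-f(S)\ \ge\ q(S)^2\,h(\{i\})\qquad\text{whenever $i\notin S$ and $\{i\}\in\F$.}
\end{equation}
Assume $q=q(S)>0$, since the claim is trivial otherwise. Then $h(S)=\mu(1-q)$, so $r_i-h(S)\ge qr_i$. Also $q\mu B(S)=\mu B(S)-A(S)\le\mu b_0$, so $q(B(S)+b_i)\le b_0+b_i$. By \eqref{eq:slope}, $h(S+i)-h(S)\ge q^2h(\{i\})$. Finally, $\mu-h(S)=q\mu\ge q^2h(\{i\})$. The last two inequalities prove \eqref{eq:marg}.

Let $\psi(\tau)$ be the expectation of $f$ when each item $i$ is chosen independently with probability $\tau\hat x_i$. Items with $\{i\}\notin\F$ have $\hat x_i=0$. So \eqref{eq:marg}, the monotonicity of $f$ and Jensen's inequality give $\psi'\ge\sigma(1-\psi/\mu)^2$. Integrating from $\psi(0)=0$, we obtain
\[
\psi(1)\ \ge\ \frac{\mu\sigma}{\mu+\sigma}\ \ge\ \frac12\min\{\mu,\sigma\}\ \ge\ \frac12L(A).
\]
By pipage rounding \cite{CCPV}, the expectation of a submodular function under independent sampling from a point of $P$ is at most its maximum over $\F$. Applying this to $\sum_kf_k$ gives $U_\ell\le2\,\OPT$.

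For tightness, fix an integer $\beta\ge2$. Split the items into $m$ groups of size $s>\beta$, and impose $|S|\le m\beta$. Let $b_{k0}=\beta$. Let $a_{ki}=b_{ki}$ equal $1$ on group $k$ and $\eta>0$ elsewhere. These ratios are nondecreasing. At $\eta=0$, concavity of $v\mapsto v/(\beta+v)$ gives $\OPT=m/2$.

Let $\Lambda$ be the functional on the variables of group $k$ with $\Lambda(1)=\rho$, $\Lambda(x_i)=y$, and value $0$ on all monomials of higher degree. Define $L_k$ by first averaging over the other variables, taken independent with mean $u=(\beta-1)/s$, and then applying $\Lambda$. This functional is nonnegative on $\C_{\ell+1}$ if $0<(\ell+1)y<\rho$.

We require that $L_k(B_k)=1$, and that $L_k(x_iB_k)$ be the same inside and outside group $k$. By symmetry, all ratios then share one point $\hat x$. These requirements are two linear equations in $(\rho,y)$. At $\eta=0$ they are equivalent to $\beta\rho+sy=1$ and $(\beta+1)y=u$, with the unique solution
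\[
\rho=\frac{2}{\beta(\beta+1)},\qquad y=\frac{\beta-1}{(\beta+1)s}.
\]
Then $\hat x_i=u\in(0,1)$ and $\sum_i\hat x_i=m(\beta-1)<m\beta$. Choose $s$ so large that $(\ell+1)y<\rho$. Next choose $m$ so large that $sy/\rho+(m-1)(\beta-1)<m\beta$, which gives the Charnes--Cooper constraints.

All these inequalities are strict, so they persist for small $\eta>0$. As $\eta\to0$, we have $L_k(A_k)\to sy=(\beta-1)/(\beta+1)$. Hence $\liminf_{\eta\to0}U_\ell/\OPT\ge2(\beta-1)/(\beta+1)$, and $\beta$ is arbitrary.
\end{proof}

\section{Conclusion}\label{sec:concl}

Inequality \eqref{eq:HGP} was introduced to identify ratios that suit greedy algorithms. It also measures how hard a ratio is to convexify: the largest violating clique has the same size as the first exact level of the hierarchy. That level is the number of cannibalizing items or one more, and it equals one precisely for submodular ratios. For maximization of monotone ratios, every fixed level has worst-case gap $2$. We do not know whether adding semidefinite constraints lowers the first exact level or this gap.

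\end{document}
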